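# Step Errors Need Not Accumulate: A Sharp Analysis of In-Context Learning with Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) demonstrations let a learner fit each reasoning step separately and compose the results. Yang, Li and Wipf (2024) studied this procedure for steps that are linear in fixed Lipschitz features and fitted by gradient descent. They bounded its squared error by a multiple of the error at the hardest step. However, the multiple grows with the number $k$ of steps, and for general step learners it is at least of order $k^2$, even when every step is nonexpansive. This paper shows that gradient descent does much better. When the steps lie in the hypothesis class, the total squared error of the converged algorithm along any sequence of demonstrations is at most
$$R^2\Lambda^2\Big(1+\sum_{i=1}^k(s_i-1)\Big).$$
Here $R$ is the diameter of the inputs, $\Lambda$ is the product of the steps' Lipschitz bounds, and $s_i$ is the stable rank of the $i$-th weight matrix. The constant 1 is sharp, and there is no other dependence on $k$ or on any dimension. For nonexpansive chains and $N$ demonstrations, the minimax error is $\Theta(1/N)$ under Frobenius constraints, the same as for one step. Under spectral constraints it is $\Theta(\min\{1,kd/N\})$ for states of dimension $d\gtrsim\log k$. Averaging over prefixes of the prompt attains these rates. The original algorithm, with polynomially many gradient steps, attains them up to a factor $\log N$.

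## 1. Introduction

Large language models often solve harder problems when the examples in their prompt include intermediate steps (Wei et al., 2022). One explanation is that such a chain of thought (CoT) turns a hard in-context learning (ICL) problem into several easy ones.

Yang, Li and Wipf (2024), henceforth YLW, formalized this explanation. Their algorithm fits each of $k$ steps by gradient descent (GD) over a class $\{W\phi_i:\|W\|\le B\}$ and composes the fits. They show that Transformers can express it. Their Theorem 4.2 bounds its error by a constant times the largest step error. The constant depends on $k$: with $L=B\operatorname{Lip}(\phi)$, applying their two-step lemma one step at a time gives $(4\max\{1,L^2\})^{k-1}$.

Later work determined how errors propagate in the worst case. Zhang et al. (2026) found the exact amplification factor for Lipschitz chains. For nonexpansive maps it is linear in $k$, hence quadratic after squaring. Liang et al. (2026) showed that, for token chains, the sum of the step risks cannot be improved as a bound. These propagation bounds do not use how the steps were learned. This leaves the following question:

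*How much harder than its hardest step is a chain learned by gradient descent, and can any learner do better?*

We answer it for chains whose steps lie in the hypothesis class. The contributions are:

- **Section 3: Show that step errors add in squares.** GD shrinks the true weights in the directions it has not learned, and this shrinkage damps the error inherited from earlier steps. Theorem 3.2 has the form of YLW's theorem, with constant $\sum_{j<k}L^{2j}$. At $L=1$ this is $k$, whereas the best constant for general step learners is $k^2$.

- **Section 4: Determine the dependence on chain length.** Our main result, Theorem 4.2, charges a step only for its Lipschitz bound and for the amount by which its stable rank exceeds one. For nonexpansive chains under Frobenius constraints, a chain of any length then has the minimax rate of a single step. Theorem 4.3 extends the bound to YLW's algorithm without modification. Theorems 4.4 and 4.5 give matching lower bounds against all learners, for Frobenius and spectral constraints respectively.

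Finally, **Section 6** describes what the analysis does not cover.

## 2. Preliminary

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Logarithms are natural.

**Chain-of-Thought (CoT).** Inputs lie in a set $\mathcal X\subset\mathbb R^{d_0}$ of diameter at most $R>0$. Step $i\in[k]$ has a known feature map $\phi_i:\mathbb R^{d_{i-1}}\to\mathbb R^{K_i}$, which is $\ell_i$-Lipschitz for some $\ell_i>0$ and is otherwise arbitrary. The target is
$$f=f_k\circ\cdots\circ f_1,\qquad f_i=W_i\phi_i,$$
with unknown $W_i\in\mathbb R^{d_i\times K_i}$. Its states are $z_0(x)=x$ and $z_i(x)=f_i(z_{i-1}(x))$. The $j$-th demonstration consists of all the states $z_i^{(j)}=z_i(x^{(j)})$ of an input $x^{(j)}$.

**In-Context Learning (ICL).** A learner maps $N$ demonstrations to a predictor $h$. For a family $\mathcal P$ of pairs of a target and an input distribution, its error is
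$$\Delta(\mathcal P,h)=\sup_{(f,\mathcal D)\in\mathcal P}\ \tfrac12\,\mathbb E\|h(x)-f(x)\|^2,$$
where $x^{(1)},\dots,x^{(N)},x$ are independent draws from $\mathcal D$. Minimax rates refer to the best learner for the worst feature maps.

**Chain Parameters.** Choose any $B_i>0$ with $B_i\ge\|W_i\|_2$, and set
$$\Lambda_i=\prod_{l>i}B_l\ell_l,\qquad \Lambda=\Lambda_0,\qquad \tau_i=\frac{\|W_i\|_F^2-\|W_i\|_2^2}{B_i^2},\qquad r=1+\sum_{i=1}^k\tau_i .$$
If $B_i=\|W_i\|_2$, then $\tau_i=s_i-1$, where $s_i=\|W_i\|_F^2/\|W_i\|_2^2$ is the stable rank. We always have $\tau_i\le d_i-1$. Since $r\le\prod_i(1+\tau_i)$, letting $B_i\downarrow\|W_i\|_2$ gives
$$\inf_{B_1,\dots,B_k}\Lambda^2r\ \le\ \prod_{i=1}^k\ell_i^2\|W_i\|_F^2. \tag{1}$$

## 3. In-Context Learning with CoT

### 3.1. In-Context Learning Algorithms

We recall the algorithm of YLW.

**Algorithm 1.** For each $i\in[k]$, start from $\widehat W_i=0$ and run $t$ steps of GD with step size $\eta_i$ on
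$$\tfrac12\sum_{j=1}^N\big\|\widehat W_i\phi_i(z_{i-1}^{(j)})-z_i^{(j)}\big\|^2 .$$
Put $h_i=\widehat W_i\phi_i$ and return $h=h_k\circ\cdots\circ h_1$.

Let $S_i=\sum_j\phi_i(z_{i-1}^{(j)})\phi_i(z_{i-1}^{(j)})^\top$. We take deterministic step sizes $\eta_i>0$ with $\eta_i\|S_i\|_2\le1$. The update is $\widehat W_i\leftarrow\widehat W_i-\eta_i(\widehat W_i-W_i)S_i$, so
$$\widehat W_i=W_iG_i,\qquad G_i=I-(I-\eta_iS_i)^t,\qquad 0\preceq G_i\preceq I. \tag{2}$$
We also allow the limit $t=\infty$. There $G_i$ is the orthogonal projector onto the span of the observed features, and $\widehat W_i$ is the minimum-norm interpolator.

Let $P_{i,n}$ be this projector for the first $n$ demonstrations, and let $h^{(n)}$ be the resulting composed predictor. The *prefix average* is
$$\bar h=\frac1N\sum_{n=1}^Nh^{(n)}.$$
It is computed by linear algebra and has no tuning parameters.

### 3.2. Step Errors Add in Squares

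In the next lemma, $u$ is the correct feature vector and $u'$ is the one produced by the learner's earlier steps. All proofs are in Appendix A.

**Lemma 3.1.** *Let $\|W\|_2\le1$ and $0\preceq G\preceq I$. There is a matrix $V$ of the same shape as $W$, with $V^\top V\preceq I-G$ and $\|V\|_F\le\|W\|_F$, such that*
$$\|WGu'-Wu\|^2\le\|u'-u\|^2+\|Vu\|^2\qquad\text{for all }u,u'.$$

There is no cross term between the inherited error and the new error. When $G$ is a projector, the last term is exactly the error the algorithm would make on the target $V$. This gives a bound in terms of worst-case step errors.

**Theorem 3.2.** *Fix $\mathcal D$ and $x^{(1)},\dots,x^{(N)}$, and run Algorithm 1 with $t=\infty$. Let each $W_i$ range over a spectral or Frobenius ball of radius $B_i$. With suprema over all these weights, define*
$$\Delta^\circ=\sup\tfrac12\mathbb E_x\|h(x)-f(x)\|^2,\qquad \Delta_i^\circ=\sup\tfrac12\mathbb E_x\|h_i(z_{i-1}(x))-z_i(x)\|^2 .$$
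*Then $\Delta^\circ\le\sum_{i=1}^k\Lambda_i^2\,\Delta_i^\circ$.*

## 4. Learning Theoretic Cost of a Long Chain

### 4.1. Quantifying Error Propagation

We first record the benchmark. Suppose arbitrary step learners return $B_i\ell_i$-Lipschitz predictors with errors $\Delta_i$. Minkowski's inequality gives
$$\Delta\le\Big(\sum_{i=1}^k\Lambda_i\sqrt{\Delta_i}\Big)^2. \tag{3}$$
For nonexpansive steps, this is at most $k^2\max_i\Delta_i$.

The factor $k^2$ is attained inside our model. Take scalar states, identity features, $|W_i|\le1$ and the constant input $x=1$. Let each step learner multiply its exact fit by $1-N^{-1/2}$. Every step error is at most $1/(2N)$. When all $W_i=1$, however, the final error is
$$\tfrac12\big(1-(1-N^{-1/2})^k\big)^2\asymp\min\{1,k^2/N\}.$$
An improvement on (3) must therefore use properties of the learner.

### 4.2. Theoretical Results

**Upper Bound.** We measure progress on the whole chain by one potential. Define
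$$\alpha_{i,n}=\frac{\|W_iP_{i,n}\|_2^2}{B_i^2},\qquad \beta_{i,n}=\frac{\|W_iP_{i,n}\|_F^2}{B_i^2}-\alpha_{i,n},\qquad \Phi_n=\prod_{i=1}^k\alpha_{i,n}+\sum_{i=1}^k\beta_{i,n}.$$

**Lemma 4.1.** *For every sequence of inputs and every $n\ge1$, we have $0\le\Phi_n\le r$ and*
$$\big\|h^{(n)}(x^{(n+1)})-f(x^{(n+1)})\big\|^2\le R^2\Lambda^2\,(\Phi_{n+1}-\Phi_n).$$

The proof follows the distance between the learner's own trajectory and an earlier demonstration. A step can create error only through a feature component that the learner projects away, and projecting it away reduces that distance. After normalization, the squared lengths of these components therefore sum to at most one over the entire chain. This removes one factor of $k$ from (3). The product in $\Phi_n$ removes the other for the leading singular values.

**Theorem 4.2.** *For every $k$, every target and every sequence $x^{(1)},x^{(2)},\ldots\in\mathcal X$,*
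$$\sum_{n\ge1}\big\|h^{(n)}(x^{(n+1)})-f(x^{(n+1)})\big\|^2\le R^2\Lambda^2r. \tag{4}$$
*Consequently, for every input distribution,*
$$\tfrac12\,\mathbb E\|\bar h(x)-f(x)\|^2\le\frac{R^2\Lambda^2r}{2N}. \tag{5}$$
*Both bounds also hold with $\Lambda^2r$ replaced by $\prod_i\ell_i^2\|W_i\|_F^2$.*

In particular, if $\ell_i\|W_i\|_F\le1$ for all $i$, the error is at most $R^2/(2N)$ for chains of any length and width. For the design of decompositions, the bound says that **a nonexpansive step costs at most its stable rank minus one, however many features it uses**.

The next theorem needs neither averaging nor convergence of GD.

**Theorem 4.3.** *For $N\ge2$, $1\le t\le\infty$ and every input distribution, the output $h$ of Algorithm 1 satisfies*
$$\tfrac12\,\mathbb E\|h(x)-f(x)\|^2\le768\,R^2\Lambda^2r\,\frac{\log(N+2)}N+\frac{16}t\Big(\sum_{i=1}^k\frac{B_i\Lambda_i}{\sqrt{\eta_i}}\Big)^2 .$$

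No condition number appears. For example, if $B_i=\ell_i=1$ and the features have norm at most $R$, then $\eta_i=1/(NR^2)$ and $t=k^2N^2$ make the second term $16R^2/N$. The Transformer of YLW's Theorem 3.1, which has depth $O(kt)$ for features aligned with its attention, then has polynomial depth.

**Lower Bound.** Under Frobenius constraints, (5) is optimal within a factor $e(1+1/N)$ at every chain length. The logarithm in Theorem 4.3 is also necessary.

**Theorem 4.4.** *Let $k\ge1$.*

*(a) For all $B,\ell,R>0$ and $N\ge1$, there are $\ell$-Lipschitz feature maps and a family $\mathcal P$ with $\|W_i\|_F\le B$ on which every learner has*
$$\Delta(\mathcal P,h)\ge\frac{R^2(B\ell)^{2k}}{2e(N+1)}.$$
*Moreover, (4) can hold with equality.*

*(b) For every $N\ge3$, there are a target with $\Lambda=r=1$ and an input distribution with $R=\sqrt2$ on which Algorithm 1 with $t=\infty$ has error at least $c\log N/N$. Here $c>0$ is an absolute constant.*

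Under spectral constraints, $r$ can grow linearly in $k$. The next theorem shows that no learner avoids this growth. It also gives the rate for expansive steps with bounded features.

**Theorem 4.5.** *Let $K\ge d$ and $L\ge1$. Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let each $\phi_i$ be an $L$-Lipschitz map from $\mathbb R^d$ into the unit ball of $\mathbb R^K$. Let $\mathcal P$ contain all pairs $(f,\mathcal D)$ with $W_i\in\mathbb R^{d\times K}$ and $\|W_i\|_2\le1$. Put*
$$\Gamma=\sum_{i=1}^k\min\{K,\ dL^{2(k-i)}\}.$$
*Then $\Delta(\mathcal P,\bar h)\le12\min\{1,\Gamma/N\}$. Conversely, if $d\ge256\log(1+\min\{N,\Gamma\})$, there are such feature maps for which every learner has $\Delta(\mathcal P,h)\ge2^{-10}\min\{1,\Gamma/N\}$.*

**Illustrative Example: Nonexpansive Chains.** Take 1-Lipschitz features of arbitrary dimension, weights in a unit ball, states of dimension $d\gtrsim\log k$, and large $N$. A single step has minimax error of order $1/N$ for the Frobenius ball and $d/N$ for the spectral ball. Inserting these rates into each bound gives the following orders.

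| Bound on the final error | Frobenius ball | Spectral ball |
|---|---|---|
| YLW's lemma, applied step by step | $4^k/N$ | $4^kd/N$ |
| Optimal bound (3) for general step learners | $k^2/N$ | $k^2d/N$ |
| Theorem 4.2 | $1/N$ | $kd/N$ |
| Lower bound for all learners | $1/N$ | $kd/N$ |

Thus, in the minimax sense, the hardest-step principle holds with an absolute constant for the Frobenius ball. For the spectral ball, the optimal constant has order $k$.

## 5. Related Work

The closest work is YLW and its conference version (Yang et al., 2025), from which we take the model and Algorithm 1. Zhang et al. (2026) and Liang et al. (2026) prove tight propagation bounds for general predictors. Tong et al. (2026) bound the ICL error through Lipschitz parameters of the subtasks. Simchowitz et al. (2025) show that errors can compound exponentially in imitation learning with continuous actions. Our bounds fall below the general propagation rate because they use the form (2) of the learned weights.

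For a next-token rule shared across steps and zero-one loss, Joshi et al. (2025) obtained sample complexity logarithmic in the chain length. Hanneke et al. (2026) removed the dependence on length, and Li (2026) obtained the optimal rate; see also Altabaa et al. (2026). Doron-Arad et al. (2026) proved a length-independent mistake bound. These results depend on combinatorial dimensions of the shared class. Here each step has its own weights, the states are continuous, and Theorem 4.2 is independent of all dimensions.

Similar norm products occur in generalization bounds for neural networks. Neyshabur et al. (2018) use the product of spectral norms and the sum of stable ranks, with additional factors of depth and width. Golowich et al. (2018) give size-independent Rademacher bounds, as does the recent preprint arXiv:2612.08890. These are uniform convergence results for end-to-end fitting, and they do not analyse a stepwise learner.

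Several of our tools are borrowed. For $k=1$, inequality (4) is essentially the classical potential argument for online linear regression (Cesa-Bianchi et al., 1996). Prefix averaging is the standard online-to-batch conversion (Cesa-Bianchi et al., 2004). Lemma 3.1 uses the dilation of a contraction (Halmos, 1950), and summing the squared losses of successive projections is familiar from quantum union bounds (Gao, 2015). The proof of Theorem 4.3 uses the observation of Golowich et al. (2018) that a nearly rank-one layer makes the later computation nearly one-dimensional. It also uses the matrix concentration methods of Tropp (2012) and Hsu et al. (2012).

## 6. Limitations and Discussion

We assume that each step lies in its hypothesis class and is observed without noise, and our upper bounds concern GD started at zero. YLW's theorem does not need these assumptions. Section 4.1 shows that some restriction on the learner is necessary, but we do not know how much of the gain survives noise or misspecification.

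The factor $\Lambda^2$ can be exponential in $k$, and Theorem 4.4 shows that this is unavoidable in general. The lower bound of Theorem 4.5 needs logarithmic state dimension, so we have not determined the rate for very long chains of fixed dimension. Finally, the results concern an algorithm that Transformers can express. They make no claim about trained language models.

## References

- Altabaa, A., Lafferty, J., Montasser, O. (2026). Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597.
- Cesa-Bianchi, N., Conconi, A., Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*.
- Cesa-Bianchi, N., Long, P., Warmuth, M. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.*
- Doron-Arad, I., Mehalel, I., Mossel, E. (2026). A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819.
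- Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A*.
- Golowich, N., Rakhlin, A., Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.
- Halmos, P. (1950). Normal dilations and extensions of operators. *Summa Brasil. Math.*
- Hanneke, S., Mehalel, I., Moran, S. (2026). Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.
- Hsu, D., Kakade, S., Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*
- Joshi, N., et al. (2025). A theory of learning with autoregressive chain of thought. *COLT*.
- Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*
- Li, Z. (2026). The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.
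- Liang, N.-J., Yuan, X.-T., Zhou, P. (2026). Understanding the out-of-distribution generalization of chain-of-thought reasoning in LLMs. arXiv:2611.06438.
- Neyshabur, B., Bhojanapalli, S., Srebro, N. (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*.
- Simchowitz, M., Pfrommer, D., Jadbabaie, A. (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
- Tong, X., Zeng, Y., Zhang, J. (2026). Demonstrations, CoT, and prompting: a theoretical analysis of ICL. arXiv:2603.19611.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wei, J., et al. (2022). Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*.
- Yang, C., Li, Z., Wipf, D. (2024). An in-context learning theoretic analysis of chain-of-thought. *ICML Workshop on In-Context Learning*.
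- Yang, C., Li, Z., Wipf, D. (2025). Chain-of-thought provably enables learning the (otherwise) unlearnable. *ICLR*.
- Zhang, Y., Dong, Z., Cesari, T., Mao, Y. (2026). On the cost and benefit of chain of thought: a learning-theoretic perspective. arXiv:2605.21260.
- A sample complexity bound for deep neural networks with Frobenius and operator norm constraints (2026). arXiv:2612.08890.

# A. Proofs

**Notation.** For a given input, $z_i$ is the true state and $\hat z_i=h_i\circ\cdots\circ h_1(x)$ is the learner's state. We put $\varepsilon_i=\|\hat z_i-z_i\|$, so that $\varepsilon_0=0$.

**Normalization.** Let $g_i=R\prod_{l\le i}B_l\ell_l$. Replace $z_i$, $W_i$, $\phi_i(z)$ and $\eta_i$ respectively by
$$\frac{z_i}{g_i},\qquad \frac{W_i}{B_i},\qquad \frac{\phi_i(g_{i-1}z)}{g_{i-1}\ell_i},\qquad \eta_i(g_{i-1}\ell_i)^2 .$$
The new problem has $R=B_i=\ell_i=1$. The quantities $G_i$, $P_{i,n}$, $\tau_i$ and $\Phi_n$ are unchanged, and $\varepsilon_k$ is divided by $g_k=R\Lambda$.

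### A.1. Lemma 3.1 and Theorem 3.2: Errors Add in Squares

*Proof of Lemma 3.1.* Put $A=WG^{1/2}$, $C=W(I-G)^{1/2}$ and $M=I-AA^\top$. Since $AA^\top+CC^\top=WW^\top\preceq I$, we have $CC^\top\preceq M\preceq I$. Using the pseudoinverse, define
$$U=(M^{1/2})^\dagger C,\qquad V=U(I-G)^{1/2}.$$
The inequality $CC^\top\preceq M$ gives $C=M^{1/2}U$ and $\|U\|_2\le1$. Hence $V^\top V\preceq I-G$ and $M^{1/2}V=W(I-G)$. It follows that
$$WGu'-Wu=\begin{pmatrix}A&M^{1/2}\end{pmatrix}\begin{pmatrix}G^{1/2}(u'-u)\\-Vu\end{pmatrix}.$$
The block matrix has orthonormal rows because $AA^\top+M=I$. This proves the inequality in the lemma.

For the Frobenius bound, work in an eigenbasis of $M$. Let $m_j$ be its eigenvalues and $c_j$ the diagonal entries of $CC^\top$, so $0\le c_j\le m_j\le1$. If $m_j>0$, then $c_j/m_j=c_j+(1-m_j)c_j/m_j\le c_j+1-m_j$. Therefore
$$\|V\|_F^2\le\|U\|_F^2=\sum_{m_j>0}\frac{c_j}{m_j}\le\sum_j(c_j+1-m_j)=\|C\|_F^2+\|A\|_F^2=\|W\|_F^2.\qquad\square$$

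*Proof of Theorem 3.2.* Fix a target. Apply Lemma 3.1 to $W_i/B_i$ and $P_{i,N}$ to obtain $V_i$. Then
$$\varepsilon_i^2\le B_i^2\ell_i^2\,\varepsilon_{i-1}^2+\|B_iV_i\phi_i(z_{i-1})\|^2,\qquad\text{so}\qquad \varepsilon_k^2\le\sum_i\Lambda_i^2\|B_iV_i\phi_i(z_{i-1})\|^2.$$
The matrix $B_iV_i$ lies in the same ball as $W_i$, and $V_iP_{i,N}=0$.

Consider the target obtained by replacing $W_i$ with $B_iV_i$. Its states before step $i$ are unchanged, so $P_{i,N}$ is unchanged and the algorithm returns zero at step $i$. Its error at that step is $\frac12\mathbb E_x\|B_iV_i\phi_i(z_{i-1})\|^2$, which is therefore at most $\Delta_i^\circ$. Taking expectations and the supremum over targets completes the proof. $\square$

### A.2. Lemma 4.1 and Theorem 4.2: Upper Bound

*Proof of Lemma 4.1.* Run $h^{(n)}$ on $x^{(n+1)}$. Write $P_i=P_{i,n}$, $P_i^+=P_{i,n+1}$ and $Q_i=P_i^+-P_i$. Then $Q_i$ is an orthogonal projector with $P_iQ_i=0$. To compare the learner's trajectory with the first demonstration, define
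$$\rho_i=\|\hat z_i-z_i^{(1)}\|,\qquad u_i=\phi_i(\hat z_{i-1})-\phi_i(z_{i-1}^{(1)}),\qquad q_i=\|Q_iu_i\|,\qquad b_i=\|W_iQ_i\|_F.$$

**Two recursions.** The vector $\phi_i(z_{i-1})$ is in the range of $P_i^+$, and $Q_i\phi_i(z_{i-1}^{(1)})=0$. Thus
$$z_i-\hat z_i=W_iP_i^+\big(\phi_i(z_{i-1})-\phi_i(\hat z_{i-1})\big)+W_iQ_iu_i,$$
which gives
$$\varepsilon_i\le\ell_i\|W_iP_i^+\|_2\,\varepsilon_{i-1}+b_iq_i. \tag{6}$$
Also $\hat z_i-z_i^{(1)}=W_iP_iu_i$ and $\|P_iu_i\|^2+q_i^2\le\|u_i\|^2$. Hence
$$\rho_i^2\le\|W_iP_i\|_2^2\,\big(\|u_i\|^2-q_i^2\big),\qquad q_i\le\|u_i\|\le\ell_i\rho_{i-1}. \tag{7}$$

Now normalize. Write $\alpha_i,\beta_i$ for the values at $n$, and $\alpha_i^+,\beta_i^+$ for those at $n+1$.

**Summing the discarded components.** Let $\pi_i=\prod_{l\le i}\alpha_l$, with $\pi_0=1$. Let $k'$ be the largest $i\le k$ with $\pi_{i-1}>0$. If $k'<k$, then $\alpha_{k'}=0$, and (7) gives $q_i=0$ for all $i>k'$. By (7) again,
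$$\frac{q_i^2}{\pi_{i-1}}\le\frac{\rho_{i-1}^2}{\pi_{i-1}}-\frac{\rho_i^2}{\pi_i}\quad(i<k'),\qquad \frac{q_{k'}^2}{\pi_{k'-1}}\le\frac{\rho_{k'-1}^2}{\pi_{k'-1}}.$$
Summing gives $\sum_{i\le k'}q_i^2/\pi_{i-1}\le\rho_0^2\le1$.

Unrolling (6) gives $\varepsilon_k\le\sum_{i\le k'}b_iq_i\prod_{l>i}(\alpha_l^+)^{1/2}$. By Cauchy–Schwarz,
$$\varepsilon_k^2\le\sum_{i=1}^k\omega_ib_i^2,\qquad\text{where }\ \omega_i=\prod_{l<i}\alpha_l\prod_{l>i}\alpha_l^+\in[0,1]. \tag{8}$$

**The potential.** We have $W_iP_iW_i^\top\preceq W_iP_i^+W_i^\top\preceq W_iW_i^\top$, and each ordered eigenvalue is monotone in this order. For these three matrices, the sums of all eigenvalues but the largest are $\beta_i$, $\beta_i^+$ and $\tau_i$. Hence $0\le\beta_i\le\beta_i^+\le\tau_i$, and $0\le\Phi_n\le r$.

Next,
$$b_i^2=\|W_iP_i^+\|_F^2-\|W_iP_i\|_F^2=(\alpha_i^+-\alpha_i)+(\beta_i^+-\beta_i).$$
Changing one factor at a time shows that
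$$\sum_i\omega_i(\alpha_i^+-\alpha_i)=\prod_i\alpha_i^+-\prod_i\alpha_i.$$
Substitute these identities into (8), and use $\omega_i\le1$ on the nonnegative terms $\beta_i^+-\beta_i$. This yields $\varepsilon_k^2\le\Phi_{n+1}-\Phi_n$. Undoing the normalization proves the lemma. $\square$

*Proof of Theorem 4.2.* Summing Lemma 4.1 over $n$ gives (4). By convexity, and because $x^{(n+1)}$ is independent of $h^{(n)}$,
$$\mathbb E\|\bar h(x)-f(x)\|^2\le\frac1N\sum_{n=1}^N\mathbb E\big\|h^{(n)}(x^{(n+1)})-f(x^{(n+1)})\big\|^2.$$
This gives (5). The predictors do not depend on the choice of the $B_i$, so the last assertion follows from (1). $\square$

### A.3. Theorem 4.3: The Unmodified Algorithm

We need a dimension-free matrix estimate.

**Lemma A.1.** *Let $v_1,\dots,v_n$ be i.i.d. vectors with $\|v_j\|\le\theta$. Put $\Sigma=\mathbb Ev_1v_1^\top$, $X=\frac n2\Sigma-\sum_jv_jv_j^\top$ and $\lambda=\max\{0,\lambda_{\max}(X)\}$. Then $\mathbb E\lambda\le\theta^2\log(n+2)$.*

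*Proof.* We may take $\theta=1$. Corollary 3.3 of Tropp (2012) states that
$$\mathbb E\operatorname{tr}\exp(H+Y)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$$
for a fixed symmetric $H$ and a random symmetric $Y$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\log\mathbb Ee^{-v_jv_j^\top}\preceq\mathbb Ee^{-v_jv_j^\top}-I\preceq-\Sigma/2.$$
Applying the corollary $n$ times and using the monotonicity of the trace exponential gives $\mathbb E\operatorname{tr}e^X\le\operatorname{tr}I$.

Let $\psi(y)=e^y-1-y$, which is nonnegative and vanishes at zero. Then
$$\mathbb E\psi(\lambda)\le\mathbb E\operatorname{tr}\psi(X)\le-\mathbb E\operatorname{tr}X=\tfrac n2\operatorname{tr}\Sigma\le\tfrac n2.$$
As $\psi(y)\ge e^y/2-1$, we obtain $\mathbb Ee^\lambda\le n+2$. Jensen's inequality finishes the proof. $\square$

*Proof of Theorem 4.3.* Normalize. Let $\delta_i=(\eta_it)^{-1/2}$ in the normalized problem, with $\delta_i=0$ if $t=\infty$. Let $V_i$ be the matrix constructed in Lemma 3.1 from $W_i$ and $G_i$. It is independent of the query, satisfies $\|V_i\|_F^2\le1+\tau_i$, and obeys
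$$\|h_i(z')-f_i(z)\|^2\le\|z'-z\|^2+\|V_i\phi_i(z)\|^2. \tag{9}$$
Every observed feature $\varphi=\phi_i(z_{i-1}^{(j)})$ has $\varphi\varphi^\top\preceq S_i$. Since $y(1-\eta y)^t\le1/(\eta t)$ on $[0,1/\eta]$,
$$\|V_i\varphi\|^2\le\varphi^\top(I-G_i)\varphi\le\|(I-G_i)S_i\|_2\le\delta_i^2. \tag{10}$$

Put $n=\lfloor N/2\rfloor\ge N/3$, and call the first $n$ demonstrations *anchors*. Let
$$\mu_i(x)=\min_{j\le n}\|z_i(x)-z_i^{(j)}\|.$$
Every $f_i$ is 1-Lipschitz, so $1\ge\mu_0\ge\mu_1\ge\cdots\ge\mu_k$.

**Near steps.** Set $\theta_1=1$ and $\theta_i=\min\{1,4\sqrt{\tau_{i-1}}\}$ for $i\ge2$. Call step $i$ *near* for $x$ if $\mu_{i-1}(x)\le\theta_i$, and *far* otherwise. At a near step, define
$$v_i(x)=\phi_i(z_{i-1}(x))-\phi_i(z_{i-1}^{(j)}),$$
where $j$ is the first anchor attaining $\mu_{i-1}(x)$. At a far step, put $v_i(x)=0$. In both cases $\|v_i(x)\|\le\theta_i$. By (9) and (10), a near step satisfies
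$$\varepsilon_i\le\big(\varepsilon_{i-1}^2+\|V_iv_i(x)\|^2\big)^{1/2}+\delta_i. \tag{11}$$

**Blocks of steps.** For $p<q$, the maps $h_q\circ\cdots\circ h_{p+1}$ and $f_q\circ\cdots\circ f_{p+1}$ are 1-Lipschitz. By (9) and (10), they differ by at most $\sum_{p<i\le q}\delta_i$ at each $z_p^{(j)}$. Comparing with the closest anchor gives
$$\varepsilon_q\le\varepsilon_p+2\mu_p(x)+\sum_{p<i\le q}\delta_i. \tag{12}$$

For $m\ge0$, the steps with $2^{-m-1}<\mu_{i-1}(x)\le2^{-m}$ form an interval, which we call block $m$. Let $F_m$ be the event that this block contains a far step. Use (12) across each block that contains a far step. All remaining steps are near, including those with $\mu_{i-1}=0$, so (11) applies to them. Induction with $\sqrt{(a+b)^2+c^2}\le\sqrt{a^2+c^2}+b$ for $a,b,c\ge0$ gives
$$\varepsilon_k\le\Big(\sum_i\|V_iv_i(x)\|^2\Big)^{1/2}+\sum_{m\ge0}2^{1-m}\mathbf 1_{F_m}+\sum_i\delta_i. \tag{13}$$

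**Far steps are rare.** On $F_m$, some $l\ge1$ satisfies $4\sqrt{\tau_l}<2^{-m}$ and $\mu_l(x)>2^{-m-1}$. Let $l_m$ be the least index satisfying the first inequality; if there is none, $F_m$ is empty. This index is deterministic. By monotonicity of $\mu_l$, the event $F_m$ implies $\mu_{l_m}(x)>2^{-m-1}$.

A difference of two true states at level $l_m$ has the form $W_{l_m}u$ with $\|u\|\le1$. Its component along a top left singular vector has length at most 1. Its orthogonal component has length at most $\sqrt{\tau_{l_m}}<2^{-m-2}$. Cutting along that singular vector therefore partitions these states into at most $2^{m+2}$ cells, each of diameter at most $2^{-m-1}$.

On $F_m$, the cell of the query contains no anchor. Since $y(1-y)^n\le1/(en)$ on $[0,1]$, we get $\Pr(F_m)\le2^{m+1}/n$. The middle term of (13) thus has $L^2$ norm at most
$$\sum_{m\ge0}2^{1-m}\sqrt{2^{m+1}/n}\le10/\sqrt n.$$

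**Near steps have small total error.** Condition on the anchors. The vectors $v_{ij}=v_i(x^{(j)})$ for $n<j\le2n$, together with $v_i(x)$, are then i.i.d. Let $\Sigma_i,X_i,\lambda_i$ be as in Lemma A.1 for the $v_{ij}$. By (10), $\|V_iv_{ij}\|\le2\delta_i$. Consequently
$$\mathbb E_x\|V_iv_i(x)\|^2=\frac2n\Big(\operatorname{tr}(V_iX_iV_i^\top)+\sum_j\|V_iv_{ij}\|^2\Big)\le\frac2n(1+\tau_i)\lambda_i+8\delta_i^2.$$
We also have $\sum_i(1+\tau_i)\theta_i^2\le1+17\sum_i\tau_i\le17r$. Lemma A.1 now gives
$$\mathbb E\sum_i\|V_iv_i(x)\|^2\le\frac{34\,r\log(n+2)}n+8\sum_i\delta_i^2.$$

**Conclusion.** Minkowski's inequality in (13) yields
$$(\mathbb E\varepsilon_k^2)^{1/2}\le16\sqrt{r\log(n+2)/n}+4\sum_i\delta_i.$$
Hence $\frac12\mathbb E\varepsilon_k^2\le768\,r\log(N+2)/N+16(\sum_i\delta_i)^2$. To undo the normalization, multiply by $R^2\Lambda^2$. In terms of the original step sizes, $R\Lambda\delta_i=B_i\Lambda_i/\sqrt{\eta_it}$, which proves the theorem. $\square$

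### A.4. Theorem 4.4: Lower Bounds for the Frobenius Ball

*Proof of (a).* Take scalar states and $\phi_i(z)=\ell z$. Let $W_i=B$ for $i<k$, and let $W_k=\pm B$ with a uniform sign. Let $x=R$ with probability $1/(N+1)$, and $x=0$ otherwise.

With probability $\frac1{N+1}(1-\frac1{N+1})^N\ge\frac1{e(N+1)}$, the query is $R$ and all demonstrations are zero. The answer $\pm R(B\ell)^k$ is then independent of the data, so the conditional expected loss is at least $R^2(B\ell)^{2k}/2$. This proves the lower bound.

For $x^{(1)}=0$ and $x^{(2)}=R$, we have $h^{(1)}=0$. With $B_i=B$ we have $r=1$, and the first term of (4) already equals $R^2\Lambda^2r$. $\square$

*Proof of (b).* Let $m\ge2$ be the largest integer with $m\log(2m)\le N$. In $\mathbb R^m$, with standard basis $\mathbf e_j$, put
$$w=m^{-1/2}(1,\dots,1)^\top,\qquad T=I-(1-m^{-1/2})ww^\top,\qquad x_j=T\mathbf e_j.$$
Let $\mathcal D$ be uniform on these points, whose pairwise distances are $\sqrt2$. Use identity features, $W_1=w^\top$, and $W_i=1$ for $i>1$. Since $w^\top x_j=1/m\ne0$, all steps after the first are learned exactly.

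Suppose the query is $x_j$ and the demonstrations contain exactly the other $m-1$ points. The orthogonal complement of their span is generated by $\nu=T^{-1}\mathbf e_j$. We have $\langle\nu,x_j\rangle=\langle\nu,w\rangle=1$ and $\|\nu\|^2=2-1/m$. Hence
$$f(x_j)-h(x_j)=\frac{\langle w,\nu\rangle\langle\nu,x_j\rangle}{\|\nu\|^2}\ge\frac12.$$

Given that the query point is unseen, all other points are seen with probability at least $1-me^{-N/m}\ge1/2$. Since $N<(m+1)\log(2m+2)$, the query point is unseen with probability
$$(1-1/m)^N\ge e^{-N/(m-1)}\ge(2m+2)^{-1-2/(m-1)}\ge\frac1{36(2m+2)}.$$
The expected loss is therefore at least an absolute constant times $1/m$. Finally, $N\le(2m)^2$, so $1/m\ge\log(2m)/N\ge\log N/(2N)$. $\square$

### A.5. Theorem 4.5: Minimax Rate for the Spectral Ball

Write $a_i=L^{k-i}$.

**Upper bound.** All true and predicted states lie in the unit ball, so the loss is at most 2. Let $m$ be the number of steps with $da_i^2>K$. These are the first $m$ steps.

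Use the notation of Appendix A.2 without normalizing. The rank of $P_{i,n}$ can increase at most $K$ times. So there are at most $mK$ rounds $n$ in which $Q_i\ne0$ for some $i\le m$, and each has $\varepsilon_k^2\le4$.

In any other round, (6) gives $\varepsilon_k\le\sum_{i>m}a_ib_iq_i$. This is zero if $m=k$, so suppose $m<k$. By (7),
$$q_i^2+\rho_i^2\le\|u_i\|^2\le\min\{4,L^2\rho_{i-1}^2\}\le\rho_{i-1}^2+4(1-L^{-2}).$$
The last step bounds the minimum by a convex combination. The $a_i$ are nonincreasing, and $(1-L^{-2})\sum_{i>m}a_i\le2a_{m+1}$. Summation by parts therefore gives
$$\sum_{i>m}a_iq_i^2\le a_{m+1}\rho_m^2+8a_{m+1}\le12a_{m+1}.$$
By Cauchy–Schwarz, $\varepsilon_k^2\le12a_{m+1}\sum_{i>m}a_ib_i^2$.

Over all rounds, the values of $b_i^2$ sum to at most $\|W_i\|_F^2\le d$. For every $s\ge1$,
$$\sum_{j=0}^{s-1}L^{-j}\le\sum_{j=0}^{2s-1}L^{-j}\le2\sum_{j=0}^{s-1}L^{-2j},$$
so $a_{m+1}\sum_{i>m}a_i\le2\sum_{i>m}a_i^2$. The total squared error is thus at most
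$$4mK+24d\sum_{i>m}a_i^2\le24\Gamma.$$
Averaging as in Theorem 4.2 gives $\Delta(\mathcal P,\bar h)\le12\Gamma/N$.

**Lower bound: inputs.** We construct a chain in which each step assigns unknown signs to its own group of rare inputs. Put
$$p=\lfloor d/3\rfloor,\qquad M_i=\min\{K-p-1,\ p\lfloor a_i^2\rfloor\},\qquad n=\min\Big\{N,\sum_iM_i\Big\}.$$
The hypothesis implies $d>100$, so $p\ge d/4$ and $K-p-1\ge K/2$. Hence
$$\tfrac18\min\{N,\Gamma\}\le n\le\min\{N,\Gamma\},\qquad p\ge64\log n.$$

There are unit vectors $w_1,\dots,w_n\in\mathbb R^p$ with pairwise inner products at most $1/4$. Indeed, for independent uniform vectors in $\{\pm p^{-1/2}\}^p$, Hoeffding's inequality bounds the failure probability by $\binom n2e^{-p/32}<1$.

Partition $[n]$ into possibly empty sets $J_i$ with $|J_i|\le M_i$. Write states in $\mathbb R^p\times\mathbb R^p\times\mathbb R$ and the features of step $i$ in $\mathbb R^p\times\mathbb R^{J_i}\times\mathbb R$, padding with zeros. The distribution $\mathcal D$ gives mass $1/(2N)$ to each $x_j=(w_j,0,0)$ and the remaining mass to the origin.

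**Lower bound: features.** Fix $i$ and put $\gamma=1/(La_i)$. Define $\phi_i$ on three kinds of points:

- A *waiting* point is $x_j$ with $j\in J_l$ and $l>i$. It maps to $(w_j,0,0)$.
- An *active* point is $x_j$ with $j\in J_i$. It maps to $(0,\frac12\mathbf e_j,0)$.
- The *finished* points are the origin, the points $(0,\pm\frac\gamma2\mathbf e_\kappa,0)$ for $\kappa\in[p]$, and $(0,0,\pm\frac\gamma4)$. The origin maps to zero. Each of the others maps to $(0,0,\pm\frac{L\gamma}4)$ with the same sign.

This map is $L$-Lipschitz, as the following cases show.

1. Distances between waiting points are preserved.
2. An active point and another active or waiting point have squared distance at least $3/2$. Their images have squared distance at most $5/4$.
3. An active point and a finished point have distance at least 1. Their images have squared distance at most $1/4+1/16$.
4. Finished points of the same sign have the same image. Those of opposite signs have distance at least $\gamma/2$, and their images have distance $L\gamma/2$. A nonzero finished point has norm at least $\gamma/4$, and its image has norm $L\gamma/4$.
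5. A waiting point and a finished point $z$ have squared distance $1+\|z\|^2$. Their images have squared distance at most $1+L^2\|z\|^2$.

By Kirszbraun's theorem (1934), an $L$-Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend $\phi_i$ in this way, and compose with the projection onto the unit ball. The specified values are unchanged.

**Lower bound: weights.** Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. For each $i$, fix a map $\kappa:J_i\to[p]$ that takes each value at most $\lfloor a_i^2\rfloor$ times. Let $U_i$ have columns $\sigma_j\mathbf e_{\kappa(j)}/a_i$ for $j\in J_i$, and put
$$W_i=\operatorname{diag}(I_p,U_i,1).$$
The matrix $U_iU_i^\top$ is diagonal with entries at most 1, so $\|W_i\|_2\le1$.

The origin stays at the origin. For $j\in J_i$, induction on $l$ gives
$$z_l(x_j)=\begin{cases}(w_j,0,0),&l<i,\\ \big(0,\ \sigma_j\mathbf e_{\kappa(j)}/(2a_i),\ 0\big),&l=i,\\ \big(0,\ 0,\ \sigma_j/(4a_l)\big),&l>i.\end{cases}$$
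Thus the demonstration at $x_j$ depends on no sign other than $\sigma_j$. Since $a_k=1$, flipping $\sigma_j$ moves $f(x_j)$ by at least $1/2$.

The point $x_j$ is absent from the demonstrations with probability $(1-\frac1{2N})^N\ge\frac12$. In that case $\sigma_j$ is independent of the data, and any prediction at $x_j$ has expected loss at least $\frac12(\frac14)^2=\frac1{32}$. Averaged over the signs, every learner therefore has error at least
$$n\cdot\frac1{2N}\cdot\frac12\cdot\frac1{32}=\frac n{128N}\ge2^{-10}\min\{1,\Gamma/N\}.$$
The supremum over targets is at least this average. $\square$
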